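# The price of decentralization for equal-speed pursuit in convex planar environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m\ge2$ pursuers chases one evader in a compact convex region of the plane. All players have the same maximum speed, capture means coincidence, and the pursuers observe the evader's position and velocity. Deterministic strategies in which no pursuer sees its teammates are compared with optimal cooperative play, through the worst-case ratio of the capture times over all initial states. In a polygon with smallest exterior angle $\alpha$, the best achievable ratio is shown to be $\alpha^{-1/3}+\sqrt{\log m}$, up to absolute constant factors. In every other compact convex region it is infinite, even for two pursuers. The optimal cooperative capture time is also determined up to an absolute factor.

**Keywords:** pursuit-evasion games, cooperative control, decentralized control, lion and man problem.

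## I. Introduction

When pursuers and evader are equally fast, capture in continuous time requires a team. Besicovitch showed that a man can avoid one lion forever in a disc [1], [2]. Two lions suffice there [3], and in any compact convex planar set [4]. In the open plane, pursuers that surround the evader win by parallel pursuit [5], [6], a rule in which each of them ignores the others. It is natural to ask how much time is lost by ignoring one's teammates.

Casini and Garulli [7], [8] answered this question for parallel pursuit by three pursuers in the open plane: cooperation gains at most a factor of two, and this factor is sharp. They proposed larger teams and bounded environments, such as polygons, as the next problems. For convex environments, capture conditions are known in discrete time [9], and Voronoi-based laws guarantee capture within a positive radius [10], [11]. The latter are often called decentralized, but each pursuer uses the positions of its neighbors. To our knowledge, no comparison between optimal play with and without information on the teammates is available in a bounded environment. One obstacle is that the minimum-time problem for three or more pursuers is itself unsolved [12].

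In this paper, the comparison is carried out for every compact convex planar region $\Omega$, every team size $m\ge2$, and all deterministic decentralized strategies. Let $\Pi(\Omega,m)$ be the best worst-case ratio between the capture time of such a strategy and the optimal cooperative one. The main result is

$$
\Pi(\Omega,m)\asymp \alpha^{-1/3}+\sqrt{\log m}, \tag{1}
$$

with absolute constants. Here $\alpha$ is the smallest exterior angle if $\Omega$ is a polygon, and $\alpha=0$ otherwise. Thus, unlike in the open plane, the advantage of cooperation grows with the team, and it is finite only in polygons.

The two terms have different causes. Two nearby pursuers must act differently without knowing each other's labels, which costs $\sqrt{\log m}$. Moreover, near a flat corner a pursuer can hardly change its bearing, because it may be the only one blocking an escape route. This slows its approach and costs $\alpha^{-1/3}$.

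The upper bound builds on the lion's rule of staying between the evader and a center [1], [6], [13]; centers updated during the game appear in [14]. It also uses binary codes with large distance [15] and the standard device of geometrically growing search scales [16]. The lower bounds build on Besicovitch's evasion.

The game is formulated in Section II. Section III presents the decentralized strategy, and Section IV estimates the cooperative capture time. Section V proves (1). Examples and conclusions follow in Sections VI and VII. Two longer proofs are in the appendices.

## II. Pursuit-evasion game

### A. Notation

For $Y,Y'\in\mathbb R^2$, let $Y\cdot Y'$ be the inner product and $Y\times Y'=\det(Y,Y')$. The disc with center $X$ and radius $r$ is $B(X,r)$. For $|e|\le1$, define
$$|Y|_e=\sqrt{|Y|^2-(e\times Y)^2}.$$
If $\hat e$ is a unit vector with $e=|e|\hat e$, then $|Y|_e\ge|\hat e\cdot Y|$. Expanding the determinant in an orthonormal basis containing $\hat e$ gives

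$$
|e\cdot Y|\le|Y|_e,\qquad |Y\times Y'|\le |Y'|\,|Y|_e+|Y|\,|Y'|_e . \tag{2}
$$

### B. Problem formulation

**Assumption 1.** The environment $\Omega\subset\mathbb R^2$ is compact and convex, with nonempty interior. The evader $E$ and the pursuers $P_1,\dots,P_m$, $m\ge2$, follow 1-Lipschitz paths in $\Omega$, with $P_i(0)\ne E(0)$. Capture occurs when $P_i(t)=E(t)$ for some $i$.

We write $e=\dot E$.

**Assumption 2.** Pursuit strategies are deterministic and nonanticipative: the pursuers' paths on $[0,t]$ are determined by the initial state and by the evader's path on $[0,t]$.

As in [2], [5], [7], a pursuer may therefore react to the current velocity of the evader. A general strategy is called *cooperative*. A strategy is *decentralized* if, for each $i$, the path of $P_i$ is determined by $P_i(0)$ and the evader's path alone. The rule of pursuer $i$ may depend on $\Omega$, $m$ and the label $i$, and may use a clock and memory.

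For a strategy $\mathcal S$ and an initial state $z$, let $M_{\mathcal S}(z)$ be the supremum of the capture time over all evader paths. Let $M_{\mathcal C}(z)$ be its infimum over cooperative strategies. The *price of decentralization* is

$$
\Pi(\Omega,m)=\inf_{\mathcal S\text{ decentralized}}\ \sup_z\ \frac{M_{\mathcal S}(z)}{M_{\mathcal C}(z)}\ \ge 1.
$$

Put $d_i=|P_i-E|$ and $u_i=(P_i-E)/d_i$. The half-plane of points at least as close to $E$ as to $P_i$, and the Voronoi cell of the evader, are
$$H_i=\{X:(X-E)\cdot u_i\le d_i/2\},\qquad \mathcal V=\Omega\cap\bigcap_iH_i .$$
With $d_{(2)}$ the second smallest of $d_1,\dots,d_m$, define

$$
\Phi=\max\{\operatorname{diam}\mathcal V,\ d_{(2)}\}.
$$

## III. Decentralized pursuit strategy

Each pursuer computes a *planned* path in $\mathbb R^2$ and actually follows its nearest-point projection onto $\Omega$. The projection is 1-Lipschitz and fixes $E$, so the actual path is admissible and a planned capture is an actual one. In this section and in the appendices, all quantities refer to planned positions.

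### A. Tracking a moving center

Consider one pursuer. For $t\ge t_0$, let $Y(t)\neq0$ be computed nonanticipatively, in such a way that the *center* $Z=E+Y$ is 1-Lipschitz. Suppose that $P(t_0)=E(t_0)+\mu_0Y(t_0)$ with $0<\mu_0\le1/2$. Set

$$
P=E+\mu Y,\qquad |Y|\dot\mu=-(a\cdot u+|u|_a),\qquad \mu(t_0)=\mu_0, \tag{3}
$$

where $u=Y/|Y|$ and $a=e+\mu\dot Y=(1-\mu)e+\mu\dot Z$.

**Lemma 1.** *Until capture, (3) defines a unique unit-speed path. Moreover, $\mu$ is nonincreasing and*

$$
e\cdot u+|u|_e\le-2|Y|\dot\mu, \tag{4}
$$

$$
e\cdot u-2\mu+\sqrt{\mu(1-|\dot Z|^2)}\le-|Y|\dot\mu . \tag{5}
$$

*A fixed point $X$ belongs to $H$ if and only if $F=(X-E)\cdot Y-\mu|Y|^2/2\le0$, and*

$$
\dot F\ge (X-E)\cdot\dot Y. \tag{6}
$$

*Proof.* On the unit disc, $\varphi(a)=a\cdot u+|u|_a$ is concave with values in $[0,2]$. Hence the right-hand side of (3) is nonpositive and locally Lipschitz in $\mu\in(0,1)$, uniformly in time. The velocity $\dot P=a-(a\cdot u)u-|u|_a\,u$ has norm one.

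Concavity gives $\varphi(a)\ge(1-\mu)\varphi(e)\ge\varphi(e)/2$, which is (4). Inequality (5) follows from $|a-e|\le2\mu$ and $|u|_a^2\ge1-|a|^2\ge\mu(1-|\dot Z|^2)$. Finally, differentiation gives $\dot F=(X-E)\cdot\dot Y+(|Y|_a-a\cdot Y)/2$, and (6) follows from (2). ∎

A constant $Y$ gives *parallel pursuit*, the strategy studied in [7]. In this case $u$ is constant, $d$ does not increase, and $H$ shrinks. Since $\dot d=-(e\cdot u+|u|_e)$, one has

$$
\int_{t_1}^{t_2}|u|_e\,dt\le d(t_1)-(E(t_2)-E(t_1))\cdot u . \tag{7}
$$

### B. One round

Let $K$ be a sufficiently large even integer, fixed once and for all in Appendix A. Given an integer $\Gamma\ge K^2$, put
$$T=K^4\Gamma,\qquad A=1/\Gamma,\qquad N=T/(2A)=K^4\Gamma^2/2 .$$
A *round of scale $s$* lasts $3Ts$. To describe it, rescale length and time so that $s=1$, start the clock at $0$, and place the origin at $E(0)$.

Each pursuer holds a word $c_i\in\{-1,1\}^N$, extended periodically. It defines the signal
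$$\sigma_i(t)=c_i(j)\,K^{-1}\operatorname{dist}(t,A\mathbb Z),\qquad jA\le t\le (j+1)A .$$
Thus $|\sigma_i|\le A/K$ and $|\dot\sigma_i|\le1/K$. Two words are *separated* if they differ in at least $N/4$ places. In that case

$$
\int_{5T/2}^{3T}|\sigma_i-\sigma_j|\,dt\ge\frac{NA^2}{8K}=\frac{K^3}{16}. \tag{8}
$$

All pursuers compute the averaged velocity $p$, defined by $A\dot p=e-p$ and $p(0)=0$. Then $|p|\le1$. For a scalar Lipschitz function $f$ on any interval, substituting $e=p+A\dot p$ and integrating by parts gives

$$
\Big|\int fe\,dt\Big|\le2A\sup|f|+\int(|f|+A|\dot f|)\,|p|\,dt . \tag{9}
$$

The round proceeds as follows. Parallel pursuit is used whenever no maneuver is prescribed.

**1) Reset.** Each pursuer with $d_i\le1$ replaces its planned position by the projection onto $\Omega$. This does not increase its distance to any point of $\Omega$, so it does not increase $\Phi$. The state at the start of the round means the state after this reset.

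**2) Observation.** There are no maneuvers on $[0,T]$. At time $T$, all pursuers compute the same unit vector $n$ minimizing $\int_0^T|n|_e\,dt$, with ties broken by a fixed rule. They adopt the positively oriented coordinates $(x,y)$ whose $y$-axis points along $n$. Let $h$ be the largest number in $(0,1]$ such that $|x|\le22$ on $\Omega\cap\{|y|\le h\}$. Since $0\in\Omega$, convexity gives

$$
|x|\le22\max\{1,|y|/h\}\quad\text{on }\Omega . \tag{10}
$$

If no such $h$ exists, the round contains no maneuvers. Otherwise, at the first time $t\ge T$ with $|E_y(t)|\ge Kh$, all maneuvers are *cancelled* for the rest of the round. During a maneuver, therefore, $|E_x|\le22K$ and $|E_y|\le Kh$.

**3) Coded maneuver.** Pursuer $i$ starts this maneuver at the first time $t_i\in\{T,2T\}$, if any, at which

$$
d_i\le84h,\qquad |u_i\times n|\le4h/K, \tag{11}
$$

and continues until $3T$. Put $\rho=K^2/h$ and $\varsigma_i=\operatorname{sign}(u_i(t_i)\cdot n)$. The pursuer applies (3) with

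$$
Y_i=(K,\varsigma_i\rho)-E+\tfrac A4\,p+(\sigma_i+r_i,\,0). \tag{12}
$$

The scalar $r_i(t_i)$ is chosen so that $Y_i(t_i)$ is a positive multiple of $u_i(t_i)$. Afterwards $r_i$ moves to zero at speed $1/4$ and stays there.

The center has speed at most $1/2+1/K+1/4\le1$. By (11), $|Y_{i,x}(t_i)|\le8K$, so $|r_i|\le32K$. Throughout the maneuver,

$$
|Y_{i,x}|\le56K,\qquad \rho/2\le\varsigma_iY_{i,y}\le|Y_i|\le2\rho,\qquad \mu\le168h/\rho,\qquad d_i\le336h . \tag{13}
$$

**4) Approach maneuver.** This maneuver is available only if $\Omega$ has an extreme point $W\in B(0,200)$. It is then performed on $[T,2T]$ by each pursuer that fails (11) at time $T$ and has $d=d_i(T)\le1$.

Put $u_0=u_i(T)$ and $R=\Gamma^2/d$, and choose a unit vector $\tau\perp u_0$. If $\Omega$ is a polygon, choose it so that $\tau\cdot\nu\ge0$, where $\nu$ is the inward unit bisector at the vertex $W$. The pursuer applies (3) with

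$$
Y=Ru_0+\xi\tau,\qquad \dot\xi=\beta v-e\cdot\tau,\qquad \xi(T)=0. \tag{14}
$$

Here $\beta=\sqrt{1-(e\cdot u_0)^2}$, and $v$ is $(\xi^*-\xi)/A$ truncated to $[-1,1]$. The target $\xi^*\in\{2A,6A\}$ is chosen to maximize the minimum of $|Y\times n|$ over the *window* $|\xi-\xi^*|\le A$.

The maneuver is admissible because $\mu_0=d^2/\Gamma^2\le1/2$ and

$$
1-|\dot Z|^2=\beta^2(1-v^2)\ge0 . \tag{15}
$$

Since $\beta\ge|e\cdot\tau|$, the variable $\xi$ is nondecreasing until it enters the window, and never leaves the window afterwards. In particular, $0\le\xi\le7A$, $R\le|Y|\le2R$ and $d_i\le2$.

The signal $\sigma_i$ gives nearby pursuers different bearings. The term $Ap/4$ forces the evader to reverse direction frequently, and the approach maneuver turns those reversals into progress. The next two lemmas show that a round succeeds when its scale is large enough, and does little harm otherwise.

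**Lemma 2.** *Suppose that $\Phi\le s$ at the start of a round of scale $s$. Then there are two pursuers, determined by the state at that time, such that capture occurs during the round whenever their words are separated.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $\Omega$ be a polygon with smallest exterior angle $\alpha$, and let $\ell=\Gamma^3$ satisfy $\ell\sin(\alpha/2)\ge8$. Let $\Phi$ and $\Phi'$ be the values at the start and at the end of a round of scale $s$ without capture, and put $\chi=\max\{1,\Phi/s\}$. Then, for an absolute constant $C_0$,*
$$
\Phi'\le s\chi\,(1+C_0w(\chi)),\qquad w(\chi)=\frac1\chi+\min\Big\{\sqrt{\chi/\ell},\ \ell/\chi\Big\}.
$$

*Proof.* See Appendix B. ∎

### C. Capture time

**Theorem 1.** *Let $\Omega$ be a convex polygon with smallest exterior angle $\alpha$, and let $m\ge2$. There is a decentralized strategy $\mathcal S$ such that, for every initial state $z$,*
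$$M_{\mathcal S}(z)\le C_1\big(\alpha^{-1/3}+\sqrt{\log m}\big)\,\Phi(z),$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $\Gamma\ge K^2$ be the least integer with $\Gamma^3\sin(\alpha/2)\ge8$ and $N\ge16\log m$. Then $\Gamma=O(\alpha^{-1/3}+\sqrt{\log m})$. By Hoeffding's inequality, two independent uniform words fail to be separated with probability at most $\exp(-N/8)\le m^{-2}$. Hence there are $m$ pairwise separated words. Assign one to each label.

Put $Q=2(1+2C_0)$. For every $k\in\mathbb Z$, play a round of scale $s_k=Q^k$ starting at time $3Ts_k/(Q-1)$. These rounds partition $(0,\infty)$. For all sufficiently negative $k$, pursuer $i$ remains farther than $84s_k$ from the evader during round $k$, so it neither resets nor maneuvers. Its path thus begins with plain parallel pursuit and is well defined. No rule uses the position of another pursuer.

Suppose that the evader has not been captured before round $k$. Let $\Phi_k$ be the value at the start of that round, and put $\chi_k=\Phi_k/s_k$. For sufficiently negative $k$, one has $\Phi_k\le\Phi(z)$ and $\chi_k>1$. As long as $\chi_k>1$, Lemma 3 and $w\le2$ give
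$$\Phi_{k+1}\le\Phi_k(1+C_0w(\chi_k)),\qquad \chi_{k+1}\le\chi_k/2 .$$
Unless capture occurs earlier, there is therefore a first $k^*$ with $\chi_{k^*}\le1$. By Lemma 2, capture occurs in round $k^*$.

The sum $\sum_{k<k^*}w(\chi_k)$ is bounded by three geometric series and is at most $8$. Hence
$$s_{k^*-1}<\Phi_{k^*-1}\le \exp(8C_0)\,\Phi(z).$$
Round $k^*$ ends at time $3TQ^2s_{k^*-1}/(Q-1)=O(\Gamma\,\Phi(z))$. ∎

## IV. Bounds on the cooperative capture time

A *run* is a straight motion of the evader with unit velocity $e$. Suppose that, at the start of a run, $P\neq E$ and

$$
(P-E)\cdot e\le0 . \tag{16}
$$

Then $|E+te-P|>t$ for all $t\ge0$, so that pursuer cannot capture during the run.

**Theorem 2.** *There is an absolute constant $C_2$ such that, for every $\Omega$ as in Assumption 1, every $m\ge2$ and every initial state $z$,*
$$\Phi(z)/2\le M_{\mathcal C}(z)\le C_2\,\Phi(z).$$

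*Proof.* Some point of $\mathcal V(0)$ is at distance at least $\operatorname{diam}\mathcal V(0)/2$ from $E(0)$. The evader can run to it without being captured on the way, since every earlier point of the segment is strictly closer to $E(0)$ than to each $P_i(0)$.

Before time $d_{(2)}/2$, only the nearest pursuer can meet the evader, and one pursuer can be avoided for any prescribed time by Besicovitch's argument [1]. Indeed, after an arbitrarily short move, the evader is at the center of a disc of some radius $r$ contained in $\Omega$. It makes $j$ runs of length $r/\sqrt j$, each perpendicular to the current radius vector and oriented so that (16) holds. It stays in the disc by Pythagoras' theorem, and the runs last $r\sqrt j$. This proves the lower bound.

For the upper bound, play one round with $s=\Phi(z)$ and $\Gamma=K^2$, and give opposite words to the two pursuers of Lemma 2. ∎

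## V. Cooperative vs decentralized pursuit strategies

Call $W\in\Omega$ a *far point* if it maximizes over $\Omega$ the distance from some point of the plane. Its exterior angle $\vartheta$ is $\pi$ minus the angle of the tangent cone at $W$. Every vertex of a polygon is a far point, and one vertex has $\vartheta=\alpha\le2\pi/3$.

For a unit vector $u$, the points farthest from $-Lu$ approach the supporting line with outer normal $u$ as $L\to\infty$. Thus $\Omega$ is the closed convex hull of its far points. If $\Omega$ is not a polygon, there are infinitely many of them. Their exterior angles have sum at most $2\pi$, so arbitrarily small exterior angles occur.

The following lemma provides the initial states used in both lower bounds.

**Lemma 4.** *Let $J\ge1$ be an integer, and let $W$ be a far point with $\vartheta\le2\pi/3$. Take coordinates with origin $W$ and with the $y$-axis along the inward bisector. Then $\operatorname{diam}(\Omega\cap\{y\le s\})\to0$ as $s\to0$. Moreover, along a sequence $s\to0$ there are numbers $b>0$, with $b\to\tan(\vartheta/2)$, for which $E_0=(0,3bs)$ has the following properties.*

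1. *Consider any path from $E_0$ made of $J^2$ runs, where the run starting at $(x,y)$ has displacement $\pm(s/J)(1,4bx/s)$. This path lies in $\Omega\cap\{|x|\le Js,\ 0\le y\le5bJ^2s\}$ and lasts at least $Js$.*
2. *There is a segment of points of $\Omega\cap B(E_0,s)$, called posts, such that $\operatorname{diam}(H\cap\Omega)\le23s$ when the evader is at $E_0$ and the pursuer is at a post.*

*Proof.* Near the origin, $\Omega$ is the epigraph of a convex function $f$ with $f(0)=0$ and $f(x)/|x|\to\tan(\vartheta/2)\le\sqrt3$. The set $\Omega$ lies in a proper wedge if $\vartheta>0$, and in a disc tangent to the $x$-axis if $\vartheta=0$. This proves the first claim, and gives $f(x)\ge cx^2$ near $0$ for some $c>0$.

Let $\bar f(x)=\max\{f(x),f(-x)\}$ and $g(x)=\bar f(x)/x^2$. There are arbitrarily small $s$ such that $g\le2g(s)$ on $[s,Js]$. If $\limsup_{x\downarrow0}g$ is finite, take a sequence attaining this positive limit. Otherwise, take maximizers of $g$ on $[s',x_0]$, with $x_0$ fixed and $s'\to0$. Put $b=\bar f(s)/s$. Then
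$$f(x)\le bs+2bx^2/s\qquad(|x|\le Js).$$

Along each run, $y-2bx^2/s$ decreases monotonically, by $2bs/J^2$ in total. It therefore stays in $[bs,3bs]$, while $|x|\le Js$. This proves the first property for small $s$.

The chord joining $(-8s,f(-8s))$ and $(8s,f(8s))$ has height at least $\bar f(8s)/2\ge4bs$ at $x=0$, so it passes above $E_0$. For small $s$, the part of $\Omega$ below its line lies in $[-8s,8s]\times[0,16s]$. All points reached from $E_0$ by a sufficiently short displacement along the upward normal to the chord are thus posts. ∎

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are absolute constants $c,C>0$ such that, for every convex polygon $\Omega$ with smallest exterior angle $\alpha$ and every $m\ge2$,*
$$c\big(\alpha^{-1/3}+\sqrt{\log m}\big)\le\Pi(\Omega,m)\le C\big(\alpha^{-1/3}+\sqrt{\log m}\big).$$
*If $\Omega$ is not a polygon, then $\Pi(\Omega,m)=\infty$ for every $m\ge2$.*

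*Proof.* The upper bound follows from Theorems 1 and 2. For the lower bound, apply Theorems 4 and 5 below with the largest admissible $J$. When no $J$ is admissible, the corresponding term is bounded by an absolute constant, and $\Pi\ge1$ suffices. If $\Omega$ is not a polygon, Theorem 5 applies to every $J\ge8$. ∎

**Theorem 4.** *If $J\ge1$ is an integer and $m\ge2^{J^2+1}$, then $\Pi(\Omega,m)\ge J/(23C_2)$.*

*Proof.* Fix a decentralized strategy, and apply Lemma 4 at a far point with $\vartheta\le2\pi/3$. Assign a post to each pursuer, and consider the path its rule produces from there.

Construct an evader path as in Lemma 4, one run at a time, while keeping a list that initially contains all pursuers. For one of the two orientations of the next run, at least half of the listed pursuers satisfy (16). Choose that orientation and delete the others from the list. After $J^2$ runs, at least two pursuers remain, and neither has met the evader.

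Now consider the initial state in which these two pursuers are at their posts, and all others are at distance at least $\operatorname{diam}\Omega/3$ from $W$. By decentralization, the two pursuers respond to the constructed path exactly as before. For small $s$, the others cannot arrive before it ends. The evader thus survives for time $Js$. On the other hand, $\Phi\le23s$, so $M_{\mathcal C}\le23C_2s$ by Theorem 2. ∎

**Theorem 5.** *Let $J\ge8$ be an integer. If $\Omega$ has a far point with $\tan(\vartheta/2)<1/(512J^3)$, then $\Pi(\Omega,m)\ge J/(23C_2)$ for every $m\ge2$.*

*Proof.* Fix a decentralized strategy and put $\eta=1/(256J^3)$. Apply Lemma 4 with $s$ so small that $b\le\eta$. Place $P_1$ at a post and $P_2$ at $E_0+(0,s)$. Construct a path as in Lemma 4, orienting each run so that (16) holds for $P_1$.

The evader's height remains below $s/100$. Each run lasts a time $\Delta$ with $\Delta^2\le s^2/J^2+16b^2s^2$, so $\Delta\le2s/J$.

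Call a run *calm* if $|(P_2-E)_x|\le\eta s$ at both of its endpoints. During a calm run, $P_2$ travels at least $s/J-2\eta s$ horizontally. Its total vertical travel is therefore at most
$$
\sqrt{\Delta^2-(s/J-2\eta s)^2}\le4bs+2s\sqrt{\eta/J}\le\frac{s}{4J^2}.
$$
During any other run it is at most $2s/J\le s/4$. Hence

$$
0<(P_2-E)_y\le2s \tag{17}
$$

up to the end of the first run that is not calm, or throughout the path if all runs are calm.

*Case 1: all runs are calm.* Place the remaining pursuers far from $W$, as in Theorem 4. The evader survives for time $Js$, while $M_{\mathcal C}\le23C_2s$.

*Case 2: some run is not calm.* Let $t^*\le2Js$ be the end of the first such run. By symmetry, assume that $(P_2-E)_x<-\eta s$ at $t^*$. By (17), $P_2$ then satisfies (16) for a run in the direction $q=(1,\eta/2)$.

Consider a new initial state, in which $E$ and $P_2$ are unchanged and all other pursuers, including $P_1$, start at $(-4Js,2\eta Js)$. Since $\tan(\vartheta/2)<\eta/2$, there is $r_0>0$, independent of $s$, such that the points $(\pm r,\eta r/2)$ with $0<r\le r_0$ are interior to $\Omega$. The new state is therefore admissible for small $s$.

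Let the evader follow the same path until $t^*$. By decentralization, $P_2$ moves as before. Until $t^*$, the other pursuers have $x\le-2Js$ and $y\le3Js$, whereas $E_x\ge-Js$ and $E_y\ge0$. They do not capture, and at $t^*$ they also satisfy (16) for the direction $q$. For small $s$, the evader can now run to $E(t^*)+r_0q\in\Omega$, and so it survives for time at least $r_0$.

In this initial state, $\mathcal V\subset\Omega\cap\{y\le s\}$ and $d_{(2)}\le5Js$. Thus $M_{\mathcal C}\to0$ as $s\to0$, by Lemma 4 and Theorem 2.

For small $s$, either case gives a ratio of at least $J/(23C_2)$. ∎

## VI. Examples

Table I lists some consequences of Theorem 3. Finite entries are exact up to absolute factors.

**Table I.** Price of decentralization for $m\ge2$ pursuers.

| Environment | Order of $\Pi(\Omega,m)$ |
|---|---|
| Rectangle of any aspect ratio | $\sqrt{\log m}$ |
| Triangle with largest angle $\pi-\varepsilon$ | $\varepsilon^{-1/3}+\sqrt{\log m}$ |
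| Regular $k$-gon | $k^{1/3}+\sqrt{\log m}$ |
| Disc, or square with a rounded corner | $\infty$ |

The boundary is responsible for both terms. In the open plane, Step 1 of Appendix A, which only needs $T\ge72$, shows that parallel pursuit captures a surrounded evader within time $72\operatorname{diam}\mathcal V$. Otherwise a cell of diameter one would contain a segment of length four. The ratio there is thus bounded independently of $m$.

An infinite price does not mean that decentralized capture is impossible. In any $\Omega$, two designated pursuers can play one round with $s=\operatorname{diam}\Omega$, $\Gamma=K^2$ and opposite words. By Lemma 2 they capture in time $O(\operatorname{diam}\Omega)$. The ratio is large at states near the boundary from which a cooperating team captures much sooner.

## VII. Conclusions

The value of cooperation has been determined, up to absolute factors, for equal-speed point capture with deterministic strategies in compact convex planar environments. It is finite exactly in polygons. There it depends on the environment only through the flattest corner, and grows as the square root of the logarithm of the team size. The constants obtained are large, and no attempt has been made to optimize them. Higher dimensions, obstacles and a positive capture radius are not covered by these results.

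## Appendix A: Proof of Lemma 2

Take $s=1$, and suppose that the evader survives the round. In this appendix, $O(\cdot)$ hides numerical constants independent of $K$ and $\Gamma$. The constant $K$ is chosen large compared with all of them.

**Step 1: the initial cell.** In Steps 1, 2 and 5, the symbols $\mathcal V,H_i,P_i,u_i,d_i$ refer to time $0$.

Let $G$ be the centroid of $\mathcal V$, and let $\delta_i>0$ be its distance from $\partial H_i$. Renumber the pursuers so that $\delta=\delta_1$ is the smallest of these distances and $d_2\le1$. This is possible because two pursuers are within distance one. Pursuers 1 and 2 are those of the statement, and we assume that their words are separated. Note that $\delta\le\delta_2\le3/2$.

By the classical Minkowski–Radon theorem [17], a planar convex body with centroid $G$ satisfies $-(\mathcal V-G)\subset2(\mathcal V-G)$. Hence
$$-2\delta_i\le(X-G)\cdot u_i\le\delta_i\qquad(X\in\mathcal V).$$
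Since $0$ and $E(T)$ lie in $\mathcal V$, we get $d_i\le6\delta_i$ and, by (7), $\int_0^T|u_i|_e\,dt\le9\delta_i$. By (2) and the minimality of $n$,

$$
|u_i\times n|\le18\delta_i/T . \tag{18}
$$

As $T\ge72$, every $H_i$ contains the box $G+[-2,2]\times[-\delta/2,\delta/2]$. But $\operatorname{diam}\mathcal V\le1$. By convexity, every point of $\Omega$ with $|y-G_y|\le\delta/2$ therefore has $|x-G_x|\le1$.

For $X=(x,y)\in\mathcal V$, one has $|y|\le|X\cdot u_1|+|u_1\times n|\le4\delta$. If $X\in\Omega$ has $|y|\le\delta$, then $|y-G_y|\le5\delta$. Applying the previous paragraph to $G+(X-G)/10$ gives $|x|\le11$. Consequently $h$ exists, and

$$
h\ge\min\{1,\delta\}\ge\tfrac23\delta,\qquad |y|\le6h\ \text{ on }\mathcal V,\qquad |x|\le11\ \text{ on }\Omega\cap\{y=0\}. \tag{19}
$$

**Step 2: coded pursuers at time $T$.** There is no cancellation at $T$, because $E(T)\in\mathcal V$. If $d_i\le84h$, then (18) and (19) give
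$$\delta_i=d_i/2-G\cdot u_i\le48h+18\delta_i/T .$$
Thus $\delta_i\le50h$, and (11) holds at $T$. In particular, every pursuer with $\delta_i\le14h$ starts the coded maneuver at $T$. This includes pursuer 1.

We claim that, for each sign $\varsigma$, either $\varsigma y<7h$ on $\Omega$, or some pursuer with $\varsigma_i=\varsigma$ starts the coded maneuver at $T$.

Indeed, let $X=(x,7\varsigma h)\in\Omega$. Then $|x|\le154$ by (10), and $X\notin\mathcal V$ by (19). So $X\notin H_i$ for some $i$, whence
$$\delta_i<(X-G)\cdot u_i\le13h+155\cdot18\,\delta_i/T .$$
This gives $\delta_i\le14h$. If $\varsigma_i=-\varsigma$, then $X\cdot u_i\le-7h/2+616h/K<0$, contradicting $X\notin H_i$. The claim follows.

**Step 3: confinement.** Consider a coded pursuer on an interval $[t_i,t]$ that ends no later than cancellation. By (4) and (13),
$$\int(e\cdot Y_i+|Y_i|_e)\,dt\le2\mu_0\sup|Y_i|^2=O(K^2).$$
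We estimate the contribution of each term of (12). Since $|E|\le23K$ and $e=p+A\dot p$,
$$
\int e\cdot\big((K,\varsigma_i\rho)-E\big)\,dt=\varsigma_i\rho\,(E_y(t)-E_y(t_i))+O(K^2),
$$
$$
\int e\cdot\tfrac A4p\,dt=\tfrac A4\int|p|^2dt+O(1),\qquad \int|r_i|\,dt=O(K^2).
$$
By (9) and $AT=K^4$,
$$
\Big|\int\sigma_ie_x\,dt\Big|\le1+\frac{2A}K\int|p|\,dt\le1+\frac A8\int|p|^2dt+16K^2 .
$$
Altogether,

$$
\varsigma_i\rho\,(E_y(t)-E_y(t_i))+\frac A8\int_{t_i}^t|p|^2dt+\int_{t_i}^t|Y_i|_e\,dt\le O(K^2). \tag{20}
$$

For $t_i=T$, this gives $\varsigma_iE_y(t)\le O(h)$. By the claim of Step 2, $|E_y|=O(h)$ up to and including the cancellation time. For large $K$, cancellation therefore never occurs. From (10) and (20) we obtain, on $[T,3T]$ and for every coded pursuer $i$,

$$
|E_y|=O(h),\qquad |E|=O(1),\qquad A\int_T^{3T}|p|^2dt=O(K^2),\qquad \int_{t_i}^{3T}|Y_i|_e\,dt=O(K^2). \tag{21}
$$

**Step 4: pursuer 2 is never coded.** On $I=[5T/2,3T]$, every coded pursuer has $r_i=0$, and hence

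$$
Y_i=(K,\varsigma_i\rho)+O(1). \tag{22}
$$

Suppose that pursuer 2 is coded. By (2), (13) and (21),
$$\int_I|Y_1\times Y_2|\,dt=O(\rho K^2).$$
If $\varsigma_1=\varsigma_2$, then $Y_1-Y_2=(\sigma_1-\sigma_2,0)$ on $I$. The integrand is then at least $\rho|\sigma_1-\sigma_2|/2$, and by (8) the integral is at least $\rho K^3/32$. If $\varsigma_1\ne\varsigma_2$, then by (22) the integrand is at least $\rho K/2$, and the integral is at least $\rho KT/4$. Both cases are impossible for large $K$.

**Step 5: the approach maneuver is available.** By Steps 2 and 4, $84h<d_2\le1$. By (18), $|u_2\cdot n|\ge1/2$. After the reset, $P_2=(x_2,y_2)$ lies in $\Omega$, with $|x_2|\le1$ and $|y_2|\ge42h$.

Since $h<1$ is maximal, compactness gives a point $X^*\in\Omega$ with $|x^*|=22$ and $|y^*|=h$. Reflecting the axes for this step only, assume that $y_2>0$ and $x^*=22$. We use the last bound in (19) three times.

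- If $y^*=-h$, the segment $X^*P_2$ crosses $y=0$ at $x\ge(42\cdot22-1)/43>11$. Hence $X^*=(22,h)$.
- If $X'=(x',-8h)\in\Omega$, the segment $X'X^*$ gives $(176+x')/9\le11$, that is, $x'\le-77$.
- The segment $X'P_2$ then crosses $y=0$ at $x\le(-42\cdot77+8)/50<-11$, which is impossible.

Thus $y>-8h$ on $\Omega$. By (10), an extreme point minimizing $y$ lies in $B(0,200)$. Pursuer 2 therefore performs the approach maneuver.

**Step 6: the approach succeeds.** We use the notation of (14) for pursuer 2, and integrate over $[T,2T]$. Put $\varepsilon=A/R=d/\Gamma^3$. Then $\varepsilon T\le1$, and any two values of $u$ during the maneuver differ by at most $7\varepsilon$.

By (4), $\int(e\cdot u+|u|_e)\,dt\le4$. Together with (2) and $|E|=O(1)$, this gives
$$\int(1-\beta)\,dt\le\int|e\cdot u_0|\,dt=O(1).$$
Next multiply the differential equation in (14) by $v$. The quantity $v$ is a function of $\xi$, with $|v|\le1$ and $|\dot v|\le2/A$. By (9), (21) and the Cauchy–Schwarz inequality,
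$$
\int\beta v^2dt=\int v\dot\xi\,dt+\int v\,e\cdot\tau\,dt\le9A+3\int|p|\,dt=O(T/K).
$$
Therefore

$$
\int\beta(1-v^2)\,dt\ge T/2 . \tag{23}
$$

In particular, $\xi$ enters its window. Let $\bar u=u(2T)$ and $\theta=|\bar u\times n|$. The affine function $\xi\mapsto Y\times n$ has slope of absolute value $|u_0\cdot n|\ge1/2$. Its zero is at distance at least $A$ from one of the windows $[A,3A]$ and $[5A,7A]$. The choice of $\xi^*$ thus gives $\theta\ge\varepsilon/4$.

Let $\omega$ be the oscillation of $E\cdot\bar u$ on $[T,3T]$. By (21), $\omega=O(h+\theta)$. From (5) and (15),
$$
-2R\dot\mu\ge e\cdot\bar u-7\varepsilon-2\mu+\sqrt\mu\,\beta(1-v^2).
$$
Divide by $\sqrt\mu$ and integrate, writing $\mu_1=\mu(2T)$. Since $\mu$ is nonincreasing, the second mean value theorem bounds $|\int e\cdot\bar u\,\mu^{-1/2}dt|$ by $\omega/\sqrt{\mu_1}$. Using $R\sqrt{\mu_0}=\Gamma$, $\sqrt\mu\le1/\Gamma$ and (23), we obtain
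$$
4\Gamma\ge\frac T2-\frac{2T}\Gamma-\frac{\omega+7\varepsilon T}{\sqrt{\mu_1}} .
$$
Hence $\sqrt{\mu_1}\le32\max\{\omega/T,\varepsilon\}$.

Now $d_2(2T)\le2R\mu_1$. If $\omega/T\ge\varepsilon$, this is at most $2\Gamma\sqrt{\mu_1}\le64\omega/K^4$. Otherwise it is at most $2048A\varepsilon=O(\theta/K^2)$. In both cases, for large $K$,

$$
d_2(2T)\le h+\theta . \tag{24}
$$

**Step 7: contradiction.** By Step 4, pursuer 2 fails (11) at $2T$. In view of (24), this forces $\theta>4h/K$. The pursuer then uses parallel pursuit with direction $\bar u$. By (7), (21) and (24),
$$
\int_I|\bar u|_e\,dt\le h+\theta+\omega=O(K\theta),\qquad \int_I|u_1|_e\,dt=O(K^2/\rho)=O(K\theta).
$$
On $I$, (22) gives $|u_1\times n|\le2h/K<\theta/2$, and so $|u_1\times\bar u|\ge\theta/2$. Integrating (2) over $I$ yields $T\theta/4=O(K\theta)$. This is impossible for large $K$, because $T\ge K^6$. ∎

## Appendix B: Proof of Lemma 3

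Take $s=1$. Here $C$ denotes constants depending only on the fixed number $K$, and $\mathcal V,\mathcal V'$ are the initial and final cells. Note that $T\le\ell$.

A pursuer that maneuvers ends within distance $336$ of the evader, and the other distances do not increase. Thus the final value of $d_{(2)}$ is at most $\chi+C$. It remains to bound $\operatorname{diam}\mathcal V'$. Parallel pursuit only shrinks the half-planes, so it suffices to examine the two maneuvers.

**Coded maneuver.** By (13) and the cancellation rule, at every time of this maneuver
$$H_i=\{\varsigma_iy\le a_0+a_1x\},\qquad |a_0|\le Ch,\qquad |a_1|\le112h/K\le h/44 .$$
A point that lies in one such half-plane but not in another has $|y|\le Ch+h|x|/44$. If it lies in $\Omega$, then (10) gives $|x|,|y|\le C$. Hence this maneuver does not change $H_i\cap\Omega$ outside $B(0,C)$.

**Approach maneuver.** Let it end at time $t'\le2T$, and put $\xi'=\xi(t')$. Since $\xi$ is nondecreasing until it is trapped in its window, $0\le\xi\le3\xi'$ throughout. Integrating (6) by parts gives
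$$
F(t')-F(T)\ge\xi'(X-E(t'))\cdot\tau+\int_T^{t'}\xi\,e\cdot\tau\,dt\ge\xi'(X\cdot\tau-4T).
$$
Write $H_i(T)=\{X\cdot u_0\le\kappa\}$. Then $|\kappa|\le C$, $\kappa\le d_i(0)/2$ and $F(T)=R(X\cdot u_0-\kappa)$. Every $X\in H_i(t')$ therefore satisfies

$$
X\cdot u_0\le\kappa+\lambda(4T-X\cdot\tau),\qquad 0\le\lambda=\xi'/R\le7d/\ell , \tag{25}
$$

where $d\le\min\{1,d_i(0)\}$.

*Case $\chi\le\ell/28$.* Let $X\in\mathcal V'$ with $|X|>C$, and put $\Lambda=1+14(4T+|X|)/\ell$. Then $X\cdot u_i(0)\le\Lambda d_i(0)/2$ for every $i$. This follows from (25) for the pursuers that approached, and from $X\in H_i(0)$ for the others. Since $0\in\Omega$, we get $X/\Lambda\in\mathcal V$.

In particular, $|X|\le\Lambda\chi\le57\chi+|X|/2$, so $|X|\le114\chi$. Hence
$$\Lambda\le1+C(\Gamma+\chi)/\ell\le1+C\sqrt{\chi/\ell},\qquad \mathcal V'\subset\big(1+C\sqrt{\chi/\ell}\big)\mathcal V\cup B(0,C).$$
Both sets in the union contain the origin. Thus $\operatorname{diam}\mathcal V'\le\chi(1+C\sqrt{\chi/\ell})+C$, as required.

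*Case $\chi>\ell/28$.* Let $X\in\Omega\cap H_i(t')\setminus H_i(T)$ for a pursuer that approached. Then $X\cdot u_0>\kappa$, so (25) gives
$$X\cdot\tau<4T,\qquad |X\cdot u_0|\le C+7|X|/\ell .$$
Suppose that $|X|$ exceeds a sufficiently large multiple of $\ell$. The second inequality implies $|X\cdot\tau|\ge|X|/2>4T$, and then the first gives $X\cdot\tau<0$. Since $\tau\cdot\nu\ge0$, it follows that
$$X\cdot\nu\le C+7|X|/\ell .$$
On the other hand, $\Omega$ lies in its tangent wedge at $W$, so $(X-W)\cdot\nu\ge|X-W|\sin(\alpha/2)$. As $|W|\le200$ and $\sin(\alpha/2)\ge8/\ell$,
$$X\cdot\nu\ge8|X|/\ell-400 .$$
The last two bounds give $|X|\le C\ell$.

Hence $\mathcal V'\subset\mathcal V\cup B(0,C\ell)$ and $\operatorname{diam}\mathcal V'\le\chi(1+C\ell/\chi)$. In the present case $\ell/\chi\le28^{3/2}\sqrt{\chi/\ell}$, which completes the proof. ∎

## References

[1] J. E. Littlewood, *Littlewood's Miscellany*, B. Bollobás, Ed. Cambridge University Press, 1986.

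[2] B. Bollobás, I. Leader, and M. Walters, "Lion and man – can both win?" *Israel Journal of Mathematics*, vol. 189, 2012. arXiv:0909.2524.

[3] H. T. Croft, "'Lion and man': a postscript," *Journal of the London Mathematical Society*, vol. 39, pp. 385–390, 1964.

[4] R. P. Ivanov, "Simple pursuit-evasion on a compact set," *Doklady Akademii Nauk SSSR*, vol. 254, no. 6, pp. 1318–1321, 1980.

[5] B. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, no. 3, pp. 484–485, 1976.

[6] S. Kopparty and C. V. Ravishankar, "A framework for pursuit evasion games in $\mathbb R^n$," *Information Processing Letters*, vol. 96, no. 3, pp. 114–122, 2005.

[7] M. Casini and A. Garulli, "Cooperative versus decentralized strategies in three-pursuer single-evader games," arXiv:2001.09048, 2020.

[8] M. Casini and A. Garulli, "On the advantage of centralized strategies in the three-pursuer single-evader game," *Systems & Control Letters*, 2022.

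[9] S. Alexander, R. Bishop, and R. Ghrist, "Capture pursuit games on unbounded domains," *L'Enseignement Mathématique*, vol. 55, pp. 103–125, 2009.

[10] H. Huang, W. Zhang, J. Ding, D. M. Stipanović, and C. J. Tomlin, "Guaranteed decentralized pursuit-evasion in the plane with multiple pursuers," in *IEEE Conference on Decision and Control*, 2011.

[11] Z. Zhou, W. Zhang, J. Ding, H. Huang, D. M. Stipanović, and C. J. Tomlin, "Cooperative pursuit with Voronoi partitions," *Automatica*, vol. 72, pp. 64–72, 2016.

[12] M. Casini and A. Garulli, "Switching pursuit strategies for multi-pursuer single-evader games," *Systems & Control Letters*, vol. 206, 106284, 2025. See also arXiv:2407.19954.

[13] J. Sgall, "Solution of David Gale's lion and man problem," *Theoretical Computer Science*, vol. 259, pp. 663–670, 2001.

[14] M. Casini and A. Garulli, "A new class of pursuer strategies for the discrete-time lion and man problem," *Automatica*, vol. 100, pp. 162–170, 2019.

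[15] E. N. Gilbert, "A comparison of signalling alphabets," *Bell System Technical Journal*, vol. 31, pp. 504–522, 1952.

[16] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins, "Searching in the plane," *Information and Computation*, vol. 106, pp. 234–252, 1993.

[17] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*. Springer, 1934.
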